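# The Oracle Rate and Its Limit in a Latent Space Model for Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Each layer of a multilayer network adds information about the nodes, but also adds unknown parameters of its own. This paper studies that trade-off in the logistic latent space model of Zhang, Xue and Zhu (2020), with $n$ nodes, $R$ layers, latent dimension $k$ and signal strength $\kappa$. Their error bound for the shared positions does not vanish as $R$ grows, and later results for the model require $R=o(\sqrt n)$. We construct an estimator whose mean squared error has the oracle order $k/(\kappa^2R)$ for $R$ as large as $\exp(cn^2)$. It allows unstructured degree effects and singular connection matrices. Lower bounds show that both the rate and the exponent $n^2$ are optimal. When $\log R/n^2\to\infty$, no estimator converges at a polynomial rate in $R$, and for fixed $n$ none is uniformly consistent.

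## 1. Introduction

When several types of relations are recorded among the same entities, one hopes to learn more by analyzing them together. Zhang et al. (2020) formalized this with a model in which the layers share latent positions $U$, while each layer has its own degree effects and connection matrix. If the layer-specific parameters were known, one would expect the squared error in $U$ to be of order $1/R$. We call this the oracle rate.

The main theorem of Zhang et al. (2020) falls short of this rate. Assuming that $R=\mathcal O(n)$ and that all singular values of all connection matrices are at least $\kappa$, it bounds the squared error of the maximum likelihood estimator, with high probability, by

$$8\kappa^{-2}\big(C_1+\widetilde C_2k^2R^{-1}\big).\tag{1}$$

The term $C_1$ comes from the layer-specific parameters, and leaves (1) of the same order as for one network.

This paper makes two contributions. The first is an estimator whose risk is of order $k/(\kappa^2R)$, apart from remainders of order $R^{-2}$ and $\exp(-cn^2)$. Its rank condition is imposed only on the layers collectively. The second is a set of lower bounds, which show that the rate is minimax and that it becomes unattainable once $\log R$ exceeds a multiple of $n^2$. Section 3 describes the estimator and Section 4 states the results. All proofs are in the Supplementary Material.

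## 2. Related Work

The closest work is Xie & Huang (2026), on the same model with every layer of full rank. They prove a row-wise bound for the maximum likelihood estimator that gives squared error $\mathcal O(\log n/R)$ when $R^{12}\log^4n=o(n)$. Their one-step estimator has oracle limiting distributions when $R^2\log^2n=o(n)$. Liu et al. (2026) develop inference for a directed version under a collective rank condition, but require the $n\times R$ matrix of degree effects to have fixed rank. For Poisson edges and identity connection matrices, He et al. (2025) obtain the rate $\max(1/R,1/n)$ up to logarithms. Tian et al. (2024) study oracle rates with shared and layer-specific latent vectors, and Agterberg (2026) gives optimal rates for common subspaces under a linear observation model.

Our construction uses several known ideas. Conditioning on four-node configurations to remove degree effects is due to Charbonneau (2017) and Graham (2017). Our treatment of the connection matrices is a form of Taylor-series bias correction (Jiao & Han, 2020). It is related to approximate functional differencing (Dhaene & Weidner, 2023) and higher-order orthogonal moments (Bonhomme et al., 2024; 2026). Here the correction must have order proportional to $n^2$, keep a small variance, and tolerate errors in the positions. We also use balancing weights (Zubizarreta, 2015), stochastic approximation (Robbins & Monro, 1951), nuclear-norm penalized likelihood (Ma et al., 2020), and sums of squared matrices (Lei & Lin, 2023).

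Failure of identification in short discrete panels is known from Johnson (2004) and Chamberlain (2010). We quantify a network analogue using moment-matching priors, in the manner of Lepski et al. (1999).

## 3. Proposed Method

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Let $J_n=I_n-1_n1_n^\top/n$ and $\sigma(x)=1/(1+\exp(-x))$, and let $\mathbf e_i$ denote the standard basis vectors. A matrix $U\in\mathbb R^{n\times k}$, with rows $U_i^\top$, is *normalized* if $J_nU=U$ and $U^\top U=nI_k$. We identify symmetric $k\times k$ matrices isometrically with $\mathbb R^q$, where $q=k(k+1)/2$.

### 3.1. Latent Space Model for Multilayer Networks

We observe symmetric adjacency matrices with zero diagonal and independent entries $A^{(r)}_{ij}\sim\mathrm{Bernoulli}(\sigma(\Theta^{(r)}_{ij}))$, for $i<j$ and $r=1,\dots,R$, where

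$$\Theta^{(r)}=\alpha^{(r)}1_n^\top+1_n\alpha^{(r)\top}+U\Lambda^{(r)}U^\top.\tag{2}$$

Here $U$ is normalized and each $\Lambda^{(r)}$ is symmetric. Remark 2 covers self-loops. The error is measured by the pseudometric $d(\widehat U,U)=\min_{O^\top O=I_k}\|\widehat U-UO\|_F$.

The estimator takes as inputs $k$ and the bounds $\mu,\kappa$ of Definition 1 below. It uses a small constant $\rho$ and a large constant $K$, both depending only on $(\mu,\kappa)$. Set

$$B=2\mu/\kappa,\quad w_0=\sigma(-\mu)^4,\quad p=\lfloor n/6\rfloor,\quad L=\lceil\rho^{-2}\rceil,\quad m=\big\lfloor\lfloor p/L\rfloor^2/4\big\rfloor,\quad \ell=\lfloor\rho^5n^2\rfloor.$$

### 3.2. Removing the Layer-Specific Parameters

Consider one layer. For disjoint ordered node pairs $e=(i,i')$ and $f=(j,j')$, define

$$Y_{ef}=A_{ij}A_{i'j'}(1-A_{ij'})(1-A_{i'j}),\qquad W_{ef}=Y_{ef}+(1-A_{ij})(1-A_{i'j'})A_{ij'}A_{i'j}.$$

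The two configurations counted by $W_{ef}$ have probability ratio $\exp(\Theta_{ij}+\Theta_{i'j'}-\Theta_{ij'}-\Theta_{i'j})$. Hence

$$\mathbb P(W_{ef}=1)\ge w_0,\qquad \mathbb E(Y_{ef}\mid W_{ef})=W_{ef}\,\sigma\big((U_i-U_{i'})^\top\Lambda(U_j-U_{j'})\big).\tag{3}$$

This removes $\alpha$ exactly.

To remove $\Lambda$ approximately, we use a recursion on power series in $z\in\mathbb R^q$. Write a series as $h=h(0)+\sum_{a=1}^qz_ah^{[a]}$, assigning each nonconstant monomial to the first variable that divides it. Given $\mathbb R^q$-valued series $N_1,\dots,N_m$, indexed modulo $m$, define

$$h_{s,0}=h,\qquad h_{s,j}=\sum_{a=1}^qN_{s+j,a}\,h_{s,j-1}^{[a]},\qquad \mathcal Lh=\frac1m\sum_{s=1}^m\sum_{j=0}^{\ell-1}h_{s,j}(0).\tag{4}$$

The $N_b$ will be Newton maps computed from independent blocks of data. Then $\mathcal Lh$ estimates the value of $h$ at the true parameter with exponentially small bias.

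**Algorithm 1: the layer score $Z(A,V)$**

*Input:* one layer $A$ and working positions $V\in\mathbb R^{n\times k}$. Put $v_e=V_i-V_{i'}$ for $e=(i,i')$.

1. From a uniformly random permutation of the nodes, form three lists $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of $p$ ordered pairs each, all disjoint. Let $D_a\in\mathbb R^{p\times n}$ have rows $(\mathbf e_i-\mathbf e_{i'})^\top$ for $(i,i')\in\mathcal E_a$.

2. Take $\lfloor p/L\rfloor$ consecutive groups of $L$ pairs from each of $\mathcal E_3$ and $\mathcal E_2$. A *block* $b$ is the product of a group from $\mathcal E_3$ and a group from $\mathcal E_2$. It is *regular* if $L^{-2}\sum_{(e,f)\in b}W_{ef}(v_e^\top Sv_f)^2\ge w_0\|S\|_F^2/2$ for all symmetric $S$.

3. Return $0$ unless the following conditions hold.
   - (D1) $\|(D_aV)^\top D_aV/(2p)-I_k\|\le\rho$ for $a=1,2$.
   - (D2) For some $\omega\in[0,1/w_0]^{\mathcal E_1\times\mathcal E_2}$, the matrix $\Omega_{ef}=\omega_{ef}W_{ef}$ satisfies $\|\Omega-1_p1_p^\top\|\le\rho p$ and $\max_e\|\sum_f(\Omega_{ef}-1)v_fv_f^\top\|\le\rho p$.
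   - (D3) At least $2m$ blocks are regular.

4. Take the $\omega$ of least Frobenius norm in (D2), and label the first $2m$ regular blocks $1,\dots,2m$. Define
$$l_b(S)=L^{-2}\sum_{(e,f)\in b}\big\{Y_{ef}\,v_e^\top Sv_f-W_{ef}\log(1+\exp(v_e^\top Sv_f))\big\}.$$
Let $\Lambda_0$ maximize $\sum_{b>m}l_b(S)$ over $\|S\|_F\le\mu$. For $b\le m$, put
$$N_b(z)=z-[\nabla^2l_b(\Lambda_0)]^{-1}\nabla l_b(\Lambda_0+z).$$

5. Return $Z=\mathcal Lg$, where, for $(e,f)\in\mathcal E_1\times\mathcal E_2$,
$$\Xi_{ef}(z)=\omega_{ef}\frac{Y_{ef}-W_{ef}\,\sigma(v_e^\top(\Lambda_0+z)v_f)}{\sigma'(v_e^\top\Lambda_0v_f)},\qquad g(z)=\frac{n-1}{4p^2}D_1^\top\Pi\,\Xi(z)D_2V\Lambda_0,$$
and $\Pi$ projects onto the orthogonal complement of the columns of $D_1V$.

### 3.3. Parameter Estimation

We first fit each layer separately. For $t\in\mathbb R^n$, let $\psi_i(t)=\sum_j\{\log(1+\exp t_j)-A_{ij}t_j\}$. Let $\widetilde\Theta$ minimize $\sum_i\psi_i(S\mathbf e_i)+C_*\sqrt n\|S\|_*$ over symmetric $S$ with $\|S\|_{\max}\le\mu$, where $C_*$ is a large absolute constant. Let row $i$ of $\check\Theta$ minimize $\psi_i$ over

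$$\mathcal K=[-\mu,\mu]^n\cap\big\{\widetilde\Theta w+a1_n+y:\ \|w\|\le(1+B)/\sqrt n,\ a\in\mathbb R,\ \|y\|\le n^{1/4}\big\}.$$

Put $\widetilde M=J_n\widetilde\Theta J_n$ and $\check M=J_n\check\Theta J_n$. For a set $\mathcal I$ of layers, define

$$\widetilde S=\frac1{n^2|\mathcal I|}\sum_{r\in\mathcal I}(\widetilde M^{(r)})^2,\qquad \check S=\frac1{n^2|\mathcal I|}\sum_{r\in\mathcal I}\check M^{(r)}\widetilde M^{(r)}.$$

The *initial estimates* from $\mathcal I$ are a normalized matrix $\widetilde V$ of $k$ leading eigenvectors of $\widetilde S$, together with $\widehat G=\widetilde V^\top\widetilde S\widetilde V/n$ and $\check V=\check S\widetilde V\widehat G^{-1}$.

**Algorithm 2: estimation of $U$**

1. Let $\widetilde U$ be the matrix $\widetilde V$ computed from all layers. Order the layers uniformly at random and put $T=\lfloor\rho R\rfloor$.

2. Compute $\widetilde V,\widehat G,\check V$ from the first $T$ layers, and let
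$$\mathcal C=\{V:\ J_nV=V,\ \widetilde V^\top V=nI_k,\ \|V-\check V\|_{2,\infty}\le n^{-1/9}\}.$$
Return $\widehat U=\widetilde U$ if $T=0$, $\widehat G$ is singular, or $\mathcal C$ is empty.

3. With $P_{\mathcal C}$ the Frobenius projection onto $\mathcal C$, set $V^0=P_{\mathcal C}\widetilde V$ and
$$V^t=P_{\mathcal C}\big(V^{t-1}+t^{-1}Z(A^{(T+t)},V^{t-1})\widehat G^{-1}\big),\qquad t=1,\dots,T.$$

4. Set $\widehat V=V^T+(R-2T)^{-1}\sum_{r>2T}Z(A^{(r)},V^T)\widehat G^{-1}$. Let $\overline U$ be a normalized matrix whose column space contains that of $\widehat V$.

5. Return $\widehat U=\overline U$ if $d(\overline U,\widetilde U)\le2K$, and $\widehat U=\widetilde U$ otherwise.

Each call to Algorithm 1 uses fresh randomness. Only Taylor coefficients of degree below $\ell$ enter (4). The procedure therefore consists of convex programs, eigendecompositions, and $Rn^{\mathcal O(k^2)}$ further operations.

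## 4. Theoretical Results

**Definition 1 (Parameter spaces).** *Consider parameters in (2) with $\|\Theta^{(r)}\|_{\max}\le\mu$ for all $r$, and let $G=R^{-1}\sum_r(\Lambda^{(r)})^2$. The space $\mathcal F_1$ consists of those with $G\succeq\kappa^2I_k$. Its subset $\mathcal F_0$ consists of those with $\sigma_{\min}(\Lambda^{(r)})\ge\kappa$ for every $r$.*

The bound (1) is proved on $\mathcal F_0$. Our upper bound holds on the larger space $\mathcal F_1$, where every connection matrix may be singular.

**Theorem 1.** *There are positive constants $\rho,K,C,c,n_0$ depending only on $(\mu,\kappa)$, and $C_\mu$ depending only on $\mu$, such that for all $n\ge n_0$, all $R\ge1$ and all parameters in $\mathcal F_1$, Algorithm 2 satisfies*

$$\mathbb E\,d^2(\widehat U,U)\le\frac{C_\mu\operatorname{tr}(G^{-1})}{R}+\frac C{R^2}+\exp(-cn^2).$$

*In particular, the leading term is at most $C_\mu k/(\kappa^2R)$.*

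Compared with (1), the constant term becomes exponentially small in $n^2$, the factor $k^2$ becomes $k$, and $R$ is unrestricted.

The lower bounds already hold on $\mathcal F_0$. Let $\mathfrak M$ be the minimax risk $\inf_{\widehat U}\sup\mathbb E\,d^2(\widehat U,U)$ over either space, where the infimum includes randomized estimators.

**Theorem 2.** *If $\mu\ge8k\kappa$ and $n\ge\max(4k,k/\kappa^2)$, then $\mathfrak M\ge k/(1536\,\kappa^2R)$ for all $R\geq1$.*

The next result shows that a remainder depending on $n$ is unavoidable.

**Theorem 3.** *If $\mu\ge8k\kappa$ and $n\ge4k$, there is $C=C(\mu,\kappa)$ such that for all integers $R,j\ge1$,*

$$\mathfrak M\ge(2j)^{-Cjn^2}R^{-1/j}\qquad\text{and}\qquad\mathfrak M\ge n^{-Cn^3}.$$

**Corollary 1.** *Suppose $\mu\ge8k\kappa$. There are positive $c_1,c_2,n_1$, depending only on $(\mu,\kappa)$, such that the following hold for $n,R\ge n_1$.*

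1. *If $\log R\le c_1n^2$, then $\mathfrak M\asymp k/(\kappa^2R)$, with implied constants depending only on $\mu$.*
2. *If $\log R\ge c_2n^2$, then $\mathfrak M\ge R^{-3/4}$.*
3. *If $\log R/n^2\to\infty$, then $\mathfrak M\ge R^{-o(1)}$.*

**Remark 1.** A degree effect is informed by only $n-1$ edges, but (3) eliminates it exactly. The threshold is instead set by the connection matrices, each informed by order $n^2$ edges. Both spaces force $k\le\mu^2/\kappa^2$, so constants need no separate dependence on $k$.

**Remark 2.** The likelihood in Zhang et al. (2020) includes diagonal entries. If these are observed, Theorems 1 and 2 and parts 1 and 2 of Corollary 1 remain true, as do all the remaining claims when $k\ge2$.

## 5. Conclusion and Discussion

The shared positions in model (2) can be estimated at the oracle rate until $\log R$ reaches order $n^2$, and not beyond. Theorem 1 bounds the expected error of a new estimator and makes no claim about maximum likelihood. Its constants are not optimized, and we have not evaluated it numerically. Open questions include the exact risk beyond the threshold and the corresponding threshold for sparse layers.

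---

# Supplementary Material

## A. Proof of Theorem 1

In this section $C$, $c$ and the constants in $\mathcal O(\cdot)$ depend only on $(\mu,\kappa)$, and **never on $\rho$**. Matrix remainders are in Frobenius norm. We take $\rho$ sufficiently small, and then $n$ sufficiently large given $\rho$. In particular, $1\le\ell\le m$ and $mL^2\ge p^2/8$. Put $\zeta=\exp(-\rho^6n^2)$.

### A.1. Preliminaries

In each layer, $M:=J_n\Theta J_n=U\Lambda U^\top$. Thus $\|\Lambda\|_F=\|M\|_F/n\le\mu$, which gives $k\kappa^2\le\operatorname{tr}G\le\mu^2$. Also $\|\Lambda U_i\|=\|M\mathbf e_i\|/\sqrt n\le2\mu$. Squaring and averaging over layers gives $\|U\|_{2,\infty}\le B$.

If normalized $U,U'$ have principal angles $\theta_a$, then $d^2(U',U)=2n\sum_a(1-\cos\theta_a)$ and $\min_S\|U-U'S\|_F^2=n\sum_a\sin^2\theta_a$. Hence

$$\min_S\|U-U'S\|_F^2\le d^2(U',U)\le2\min_S\|U-U'S\|_F^2.\tag{5}$$

We use Hoeffding's inequality, also for sampling without replacement (Hoeffding, 1963), and two standard facts.

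* **(F1)** An $n\times n$ matrix whose entries are centered, bounded by $b$, and independent (possibly up to symmetry) has norm at most an absolute constant times $b\sqrt n$, with probability at least $1-4\exp(-n)$ (Vershynin, 2018, Section 4.4).
* **(F2)** Let $S\succeq0$ have rank $k$ and smallest positive eigenvalue $\lambda$, and let $\widetilde S$ be symmetric. Their matrices of $k$ leading orthonormal eigenvectors are within $d$-distance $2^{3/2}\|\widetilde S-S\|_F/\lambda$ (Yu et al., 2015, Theorem 2).

**Lemma 1.** *Let $n\ge10$, and let $\varphi$ be a vector-valued function of an ordered pair of distinct nodes. Its average $\bar\varphi$ over $l\le n/2$ uniformly random disjoint pairs satisfies $\mathbb E\|\bar\varphi-\mathbb E\varphi\|^2\le5\mathbb E\|\varphi\|^2/l$.*

*Proof.* We may assume $\mathbb E\varphi=0$, so that $\sum_{e,f}\langle\varphi_e,\varphi_f\rangle=0$. Each pair meets at most $4n$ pairs. The sum over disjoint $e,f$ is therefore at most $4n\sum_e\|\varphi_e\|^2$. Each covariance is then at most $4n\mathbb E\|\varphi\|^2/\{(n-2)(n-3)\}\le8\mathbb E\|\varphi\|^2/n$. Finally, $1/l+8/n\le5/l$. ∎

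For a uniformly random pair we also have

$$\mathbb E(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^\top=\frac2{n-1}J_n.\tag{6}$$

### A.2. The Bias Correction

For $h=\sum_\beta h_\beta z^\beta$ with coefficients in a Euclidean space, let $\|h\|_\rho=\sum_\beta\|h_\beta\|\rho^{|\beta|}$. Matrix coefficients carry the Frobenius norm. This norm is submultiplicative under multiplication by scalar series, and it bounds $\|h(z)\|$ for $\|z\|\le\rho$.

**Lemma 2.** *Let $N_1,\dots,N_m$ be independent with $\mathbb E\|N_b\|_\rho^2\le\rho^2/4$. Let $\|z_\star\|\le\rho$ and $\eta=m^{-1}\sum_b\|\mathbb EN_b(z_\star)-z_\star\|$. For every nonrandom $h$ of finite norm,*

$$\|\mathbb E\mathcal Lh-h(z_\star)\|\le(2^{-\ell}+2\eta/\rho)\|h\|_\rho,\qquad \mathbb E\|\mathcal Lh-\mathbb E\mathcal Lh\|^2\le4\|h\|_\rho^2/m.$$

*Proof.* Since $\sum_a\|h^{[a]}\|_\rho\le\|h\|_\rho/\rho$,

$$\|h_{s,j}\|_\rho\le\rho^{-1}\|N_{s+j}\|_\rho\|h_{s,j-1}\|_\rho.\tag{7}$$

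For $j\le\ell\le m$, the indices $s+1,\dots,s+j$ are distinct modulo $m$. Independence gives $\mathbb E\|h_{s,j}\|_\rho^2\le4^{-j}\|h\|_\rho^2$. With $\eta_b=\mathbb EN_b(z_\star)-z_\star$, it also gives

$$\mathbb Eh_{s,j}(z_\star)=\mathbb Eh_{s,j-1}(z_\star)-\mathbb Eh_{s,j-1}(0)+\sum_a\eta_{s+j,a}\,\mathbb Eh^{[a]}_{s,j-1}(z_\star).$$

The last sum has norm at most $2^{1-j}\|\eta_{s+j}\|\|h\|_\rho/\rho$. Sum over $j=1,\dots,\ell$, use $\|\mathbb Eh_{s,\ell}(z_\star)\|\le2^{-\ell}\|h\|_\rho$, and average over $s$. This proves the first bound.

For $j\ge1$, the variable $h_{s,j}(0)$ is independent of $h_{s',j}(0)$ for all but at most $2j$ values of $s'$. Its average over $s$ thus has variance at most $2j4^{-j}\|h\|_\rho^2/m$. Minkowski's inequality and $\sum_{j\ge1}\sqrt{2j}\,2^{-j}\le2$ prove the second bound. ∎

### A.3. The Score of One Layer

**Lemma 3.** *Suppose a layer has $\Theta=\alpha1_n^\top+1_n\alpha^\top+X\Lambda X^\top$, with $\|\Theta\|_{\max}\le\mu$ and $\|\Lambda\|_F\le\mu$. Let $X$ and $V$ be nonrandom with centered columns, put $\Delta=X-V$, and assume*

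$$\|V\|_{2,\infty}\le2B,\quad\|\Delta\|_{2,\infty}\le\rho^2,\quad\|V^\top V/n-I_k\|\le\rho^2,\quad\|V^\top\Delta\|_F\le\rho^2\sqrt n\|\Delta\|_F.\tag{8}$$

*Then $Z=Z(A,V)$ satisfies, for every nonrandom $H\in\mathbb R^{k\times k}$,*

$$\|\mathbb EZ-\Delta\Lambda^2\|_F\le C\rho\|\Delta\|_F+C\zeta,\tag{9}$$

$$\mathbb E\|ZH\|_F^2\le C_\mu\|\Lambda H\|_F^2+C\|H\|^2(\rho+\|\Delta\|_F^2).\tag{10}$$

*Proof.* Let $x_e=X_i-X_{i'}$ and $\delta_e=x_e-v_e$. Call the permutation and the variables $W_{ef}$ the *design*. Distinct $(e,f)$ in the algorithm use disjoint edges. Given the design, the $Y_{ef}$ are therefore independent with means $W_{ef}\sigma(x_e^\top\Lambda x_f)$, as in (3).

**Step 1: (D1)–(D3) hold with probability at least $1-C\rho^2$.** By (6), (8) and Lemma 1, (D1) fails with probability at most $C/(\rho^2n)$.

For (D2), condition on the permutation and try $\omega_{ef}=1/\mathbb EW_{ef}$. Then $\Omega-1_p1_p^\top$ has independent, centered, bounded entries. By (F1) and Hoeffding's inequality, (D2) fails with probability at most $Cn\exp(-c\rho^2n)$.

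By Lemma 1, both groups of a given block satisfy $L^{-1}\sum_ev_ev_e^\top\succeq I_k$, except with probability $C/L$. When they do, the quadratic form defining regularity has conditional mean at least $w_0\|S\|_F^2$. Its matrix has conditional variance at most $C/L^2$. A block is thus irregular with probability at most $C\rho^2$. By Markov's inequality, at least half the blocks are regular except with probability $C\rho^2$.

In Steps 2–5 we fix a design satisfying (D1)–(D3).

**Step 2: the pilot $\Lambda_0$.** On $\|S\|_F\le\mu$, regularity gives $-\nabla^2l_b(S)\succeq cI_q$. Moreover,

$$\|\mathbb E\nabla l_b(\Lambda)\|\le CL^{-2}\sum_{(e,f)\in b}(\|\delta_e\|+\|\delta_f\|)\le C\rho^2.\tag{11}$$

Strong concavity gives $\|\Lambda_0-\Lambda\|_F\le C\|m^{-1}\sum_{b>m}\nabla l_b(\Lambda)\|$. This is an average of $mL^2\ge p^2/8$ independent bounded terms. Hence the event

$$\mathcal P=\{\|\Lambda_0-\Lambda\|_F\le C\rho^2\}$$

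fails with probability at most $C\exp(-c\rho^4n^2)$.

We have $|\sigma|\le1$ on the strip $|\operatorname{Im}w|\le\pi/2$. Cauchy's estimates therefore bound the coefficient of $z^\beta$ in $\sigma(v_e^\top(\Lambda_0+z)v_f)$ by $C^{|\beta|}$. The terms of degree at least two thus have norm at most $C\rho^2$.

These estimates also give $\|N_b\|_\rho\le C$ and $\|g\|_\rho\le C\sqrt n$, whether or not $\mathcal P$ holds. By (7), $\|Z\|_F\le C\sqrt n\,\ell(C/\rho)^\ell$. For small $\rho$ and large $n$,

$$\mathbb E[\|Z\|_F^2;\mathcal P^c]\le Cn^5\exp\{2\rho^5\log(C/\rho)n^2-c\rho^4n^2\}\le\zeta^2.\tag{12}$$

In Steps 3–5 we also condition on blocks $m+1,\dots,2m$ and assume $\mathcal P$. Put $z_\star=\Lambda-\Lambda_0$ and $h=g-g(0)$. The variables $Y_{ef}$ in $\Xi$ cancel from $h$, so $h$ is now nonrandom. Since $\mathcal L$ is linear and fixes constants,

$$Z=g(z_\star)+\{\mathcal Lh-h(z_\star)\}.\tag{13}$$

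**Step 3: the second term of (13).** By (D1) and (D2), uniformly in $e$,

$$\sum_f\Omega_{ef}v_fv_f^\top=2pI_k+\mathcal O(\rho p).\tag{14}$$

Row $e$ of the linear part of $\Xi(z)D_2V$ is $-v_e^\top z\sum_f\Omega_{ef}v_fv_f^\top$. The leading part, $-2pD_1Vz$, is annihilated by $\Pi$. The linear coefficients of $h$ are therefore $\mathcal O(\rho\sqrt n)$. The coefficient bounds of Step 2 handle the higher terms, so $\|h\|_\rho\le C\rho^2\sqrt n$.

By construction, $N_b$ has no linear term. Its terms of degree at least two have norm at most $C\rho^2$. By (11) and $\mathcal P$, $\mathbb E\|N_b(0)\|^2\le C(L^{-2}+\rho^4)$. Hence $\mathbb E\|N_b\|_\rho^2\le C\rho^4\le\rho^2/4$.

Since $N_b(z_\star)-z_\star=-[\nabla^2l_b(\Lambda_0)]^{-1}\nabla l_b(\Lambda)$, summing (11) over blocks gives

$$\eta\le\frac{Cp}{mL^2}\sum_{e\in\mathcal E_2\cup\mathcal E_3}\|\delta_e\|\le C\|\Delta\|_F/\sqrt n.$$

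By Lemma 2, the second term of (13) has mean of norm at most $C\rho\|\Delta\|_F+\zeta$, and variance at most $C\rho^4n/m\le C/n$.

**Step 4: the mean of $g(z_\star)$.** The mean value theorem, (8) and $\mathcal P$ give

$$\mathbb E\Xi_{ef}(z_\star)=\Omega_{ef}\,\delta_e^\top\Lambda v_f+\Omega_{ef}\,v_e^\top\Lambda\delta_f+\mathcal O\big(\rho^2(\|\delta_e\|+\|\delta_f\|)\big).$$

Multiply this matrix on the right by $D_2V$ and consider the three terms.

* By (14), the first gives $2pD_1\Delta\Lambda+\mathcal O(\rho p\|\Delta\|_F)$.
* In the second, replacing $\Omega$ by $1_p1_p^\top$ costs at most $C\|\Omega-1_p1_p^\top\|(\sum_f\|\delta_fv_f^\top\|_F^2)^{1/2}\le C\rho p\|\Delta\|_F$. What remains is $D_1V\Lambda(D_2\Delta)^\top D_2V$, which $\Pi$ annihilates.
* The third gives $\mathcal O(\rho^2p\|\Delta\|_F)$.

Using $\Lambda_0=\Lambda+\mathcal O(\rho^2)$, we obtain

$$\mathbb Eg(z_\star)=\frac{n-1}{2p}D_1^\top\Pi D_1\Delta\Lambda^2+\mathcal O(\rho\|\Delta\|_F).\tag{15}$$

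As $\|D_1\|=\sqrt2$, this mean has norm at most $C\|\Delta\|_F$.

**Step 5: the variance of $g(z_\star)$.** We have $|v_e^\top\Lambda_0v_f|\le|x_e^\top\Lambda x_f|+1\le4\mu+1$. The entries of $\Xi(z_\star)$ are thus independent with variances at most $C_\mu$. By (D1),

$$\mathbb E\|\{g(z_\star)-\mathbb Eg(z_\star)\}H\|_F^2\le\frac{C_\mu n^2}{p^3}\|D_2V\Lambda_0H\|_F^2\le C_\mu\|\Lambda H\|_F^2+C\rho^4\|H\|^2.$$

Together with (12), (13) and Steps 3–4, this proves (10), because $Z=0$ on all other designs.

**Step 6: averaging over the design.** By (6), (8) and Lemma 1,

$$\mathbb E\|(D_1V)^\top D_1\Delta\|_F^2\le(\rho^4n+C)\|\Delta\|_F^2.$$

Under (D1), $\|(I_p-\Pi)D_1\Delta\|_F\le\|(D_1V)^\top D_1\Delta\|_F/\sqrt p$. Deleting $\Pi$ from (15) therefore costs at most $C\rho^2\|\Delta\|_F$ in expectation.

The resulting matrix $\frac{n-1}{2p}D_1^\top D_1\Delta\Lambda^2$ has unconditional mean $\Delta\Lambda^2$ by (6), and its norm is always at most $C\|\Delta\|_F$. Restricting it to the event that (D1)–(D3) and $\mathcal P$ hold changes its mean by at most $C\rho^2\|\Delta\|_F$. Combining this with (12) and Step 3 proves (9). ∎

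### A.4. The Initial Estimates

**Lemma 4.** *There is $K=K(\mu,\kappa)$ with the following property. Let $\mathcal I$ be a fixed set of layers with $G_{\mathcal I}:=|\mathcal I|^{-1}\sum_{r\in\mathcal I}(\Lambda^{(r)})^2\succeq\kappa^2I_k/2$. With probability at least $1-n^{-2}/|\mathcal I|$, some orthogonal $O$ satisfies $\|\widetilde V-UO\|_F\le K$, and, with $Q=\widetilde V^\top U/n$,*

$$Q=O^\top+\mathcal O(n^{-1/2}),\quad\widehat G=O^\top G_{\mathcal I}O+\mathcal O(n^{-1/2}),\quad\|\check V-UQ^{-1}\|_{2,\infty}\le n^{-1/9}.$$

*Proof.* Consider one layer. Let $E=A-\sigma(\Theta)$, and let $P$ project onto the span of $1_n$, $\alpha$ and the columns of $U$. By (F1) and Hoeffding's inequality, with probability at least $1-\exp(-c\sqrt n)$,

$$\|E\|\le C_*\sqrt n,\qquad\max_i\|PE\mathbf e_i\|\le n^{1/4}.\tag{16}$$

The nonrandom diagonal of $E$ contributes at most $1$ to each quantity.

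Assume (16). Write $\widetilde\Theta-\Theta=H_1+H_2$, where $H_2=(I-P)(\widetilde\Theta-\Theta)(I-P)$. Then $\operatorname{rank}H_1\le2(k+2)$ and $\|\widetilde\Theta\|_*\ge\|\Theta\|_*+\|H_2\|_*-\|H_1\|_*$. Optimality and strong convexity give

$$c\|\widetilde\Theta-\Theta\|_F^2\le\langle E,H_1+H_2\rangle+C_*\sqrt n(\|H_1\|_*-\|H_2\|_*)\le2C_*\sqrt n\|H_1\|_*.$$

Thus $\|\widetilde\Theta-\Theta\|_F\le C\sqrt n$.

The vector $w_i=(1_n+UU_i)/n$ has norm at most $(1+B)/\sqrt n$, and $\Theta\mathbf e_i-\Theta w_i$ is a multiple of $1_n$. It follows that $\Theta\mathbf e_i\in\mathcal K$. Also, every $t\in\mathcal K$ has $\|(I-P)t\|\le2n^{1/4}$. The $i$th row $t$ of $\check\Theta$ therefore satisfies

$$c\|t-\Theta\mathbf e_i\|^2\le\langle E\mathbf e_i,t-\Theta\mathbf e_i\rangle\le2n^{3/4}+2\mu\sqrt n\|PE\mathbf e_i\|\le Cn^{3/4}.$$

Consequently,

$$\|\widetilde M-M\|_F\le C\sqrt n,\qquad\|\check M-M\|_{2,\infty}\le Cn^{3/8}.\tag{17}$$

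By Chebyshev's inequality, the fraction of layers in $\mathcal I$ violating (16) exceeds $1/n$ with probability at most $4n^2\exp(-c\sqrt n)/|\mathcal I|\le n^{-2}/|\mathcal I|$. Both errors in (17) are always at most $Cn$. Outside this event, their averages over $\mathcal I$ therefore also obey (17).

Put $S=n^{-2}|\mathcal I|^{-1}\sum_{r\in\mathcal I}(M^{(r)})^2=UG_{\mathcal I}U^\top/n$. Using $\|M\|,\|\widetilde M\|\le\mu n$ and $\|M\|_{2,\infty}\le2\mu\sqrt n$, we get

$$\|\widetilde S-S\|_F\le Cn^{-1/2},\qquad\|\check S-S\|_{2,\infty}\le Cn^{-5/8}.$$

Now (F2) gives the claims on $\widetilde V$ and $Q$. Also $\widehat G=QG_{\mathcal I}Q^\top+\mathcal O(n^{-1/2})$, which gives the claim on $\widehat G$. Finally, $S\widetilde V=UQ^{-1}(QG_{\mathcal I}Q^\top)$, so $\|\check V-UQ^{-1}\|_{2,\infty}\le Cn^{-1/8}\le n^{-1/9}$. ∎

### A.5. Completion of the Proof

Lemma 4 gives $d(\widetilde U,U)\le K$ except with probability $n^{-2}/R$, and the squared loss never exceeds $4nk$. If $T=0$, the risk is thus at most $C\le C/(\rho R)^2$, as required. Suppose from now on that $T\ge1$, so that $T\ge\rho R/2$.

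Let $\mathcal I$ consist of the first $T$ layers in the random order. Let $\mathcal A$ be the event that $\|G_{\mathcal I}-G\|_F\le\rho$ and the conclusions of Lemma 4 hold. By Hoeffding's inequality,

$$\mathbb P(\mathcal A^c)\le C\exp(-c\rho^2T)+n^{-2}/T\le C\rho^{-6}R^{-2}+\rho/R.\tag{18}$$

Condition on the identities and data of these layers, and assume $\mathcal A$.

Put $X=UQ^{-1}$ and $\Lambda_X^{(r)}=Q\Lambda^{(r)}Q^\top$. These represent the same model, and $\|\Lambda_X^{(r)}\|_F\le\mu$ because $\|Q\|\le1$. We have $X\in\mathcal C$ and $\|X-\widetilde V\|_F\le C$. For any $V\in\mathcal C$ and $\Delta=X-V$,

$$\|\Delta\|_{2,\infty}\le2n^{-1/9},\qquad V^\top\Delta=(V-\widetilde V)^\top\Delta,\qquad V^\top V=nI_k+(V-\widetilde V)^\top(V-\widetilde V).$$

Since $\|V-\widetilde V\|_F\le3n^{1/2-1/9}$, condition (8) holds throughout $\mathcal C$.

Over any set omitting at most $2\rho R$ layers, the average of $(\Lambda_X^{(r)})^2$ equals $O^\top GO+\mathcal O(\rho)$. The matrix $\widehat G$ has the same form.

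Given the past, the layer used at step $t$ is uniform among the unused layers, and its data are independent of the past. Put $\Delta_t=X-V^t$. By Lemma 3, its score $Z\widehat G^{-1}$ has conditional mean $\Delta_{t-1}+\mathcal O(\rho\|\Delta_{t-1}\|_F+\zeta)$ and second moment at most $C(1+\|\Delta_{t-1}\|_F^2)$.

Projection onto the convex set $\mathcal C$ does not increase the distance to $X$. Hence $a_t=\mathbb E\|\Delta_t\|_F^2$ satisfies $a_0\le C$ and

$$a_t\le\Big(1-\frac3{2t}+\frac C{t^2}\Big)a_{t-1}+\frac C{t^2}+\frac{C\zeta^2}t.$$

Up to $t_0=\lceil4C\rceil+2$, the sequence is bounded by a constant. After that, the coefficient of $a_{t-1}$ is at most $1-5/(4t)$. Induction gives $a_t\le C'\{(t+1)^{-1}+\zeta^2\}$ for a sufficiently large $C'\ge4C$. In particular, $a_T\le C/(\rho R)+C\zeta^2$.

Given the first $2T$ layers and the last iterate, the scores in step 4 of Algorithm 2 are independent. The average of $\|\Lambda_X^{(r)}\widehat G^{-1}\|_F^2$ over their layers is $\operatorname{tr}(G^{-1})+\mathcal O(\rho)$. Bounding the bias by (9) and the variance by (10) gives

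$$\begin{aligned}\mathbb E\|\widehat V-X\|_F^2&\le C\rho^2a_T+C\zeta^2+\frac{C_\mu\operatorname{tr}(G^{-1})+C\rho+Ca_T}R\\&\le\frac{C_\mu\operatorname{tr}(G^{-1})+C\rho}R+\frac C{\rho R^2}+C\zeta^2.\end{aligned}\tag{19}$$

The columns of $\widehat V$ are centered because $D_11_n=0$, so $\overline U$ exists. By (5),

$$d^2(\overline U,U)\le2\|U-\widehat VQ\|_F^2\le2\|X-\widehat V\|_F^2.$$

Whenever $d(\widetilde U,U)\le K$, the output has error at most $3K$. If $\mathcal A$ also holds, its error is at most $d(\overline U,U)$, since rejection in step 5 implies $d(\overline U,U)>K$. Removing the conditioning,

$$\mathbb Ed^2(\widehat U,U)\le2\mathbb E[\|\widehat V-X\|_F^2;\mathcal A]+9K^2\mathbb P(\mathcal A^c)+\frac{4k}{nR}.$$

Insert (18) and (19). Since $\operatorname{tr}(G^{-1})\ge\mu^{-2}$, a sufficiently small $\rho$ absorbs every term $C\rho/R$ into the leading term. Fixing this $\rho$, and then $n_0$, proves Theorem 1. ∎

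## B. Proofs of the Lower Bounds

### B.1. A Subfamily of $\mathcal F_0$

Put $\gamma=4k\kappa$, $s=\lfloor n/(4k)\rfloor\ge n/(8k)$, and $n'=n-2ks\in[n/2,6ks]$. Let $X_\Upsilon\in\mathbb R^{n\times k}$ have $s$ rows equal to each of $\pm\mathbf e_1^\top,\dots,\pm\mathbf e_k^\top$. Call these nodes *anchors*. The other rows form a matrix $\Upsilon\in\mathbb R^{n'\times k}$ with $\|\Upsilon\|_{2,\infty}\le1$ and $\|\Upsilon\|^2\le s$.

Consider layers $\Theta=X_\Upsilon\Gamma X_\Upsilon^\top$, where $\Gamma$ is symmetric with singular values in $[\gamma,2\gamma]$. The matrix $\Sigma=X_\Upsilon^\top J_nX_\Upsilon$ satisfies $2sI_k\preceq\Sigma\preceq X_\Upsilon^\top X_\Upsilon\preceq3sI_k$. These layers have the form (2) with

$$U_\Upsilon=\sqrt nJ_nX_\Upsilon\Sigma^{-1/2},\qquad\Lambda=\Sigma^{1/2}\Gamma\Sigma^{1/2}/n,$$

where $\alpha$ absorbs the centering. They belong to $\mathcal F_0$, because $\|\Theta\|_{\max}\le2\gamma\le\mu$ and $\sigma_{\min}(\Lambda)\ge2s\gamma/n\ge\kappa$.

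By (5),

$$d^2(U_\Upsilon,U_{\Upsilon'})\ge\frac n{3s}\min_{S,y}\big\{2s\|I_k-S\|_F^2+2ks\|y\|^2+\|\Upsilon-\Upsilon'S-1_{n'}y^\top\|_F^2\big\}.$$

For every $S$ and $y$,

$$\|\Upsilon-\Upsilon'\|_F\le\sqrt s\|I_k-S\|_F+\sqrt{6ks}\|y\|+\|\Upsilon-\Upsilon'S-1_{n'}y^\top\|_F.$$

By Cauchy–Schwarz, the minimum above is at least $\frac29\|\Upsilon-\Upsilon'\|_F^2$. Therefore

$$d^2(U_\Upsilon,U_{\Upsilon'})\ge\frac k4\|\Upsilon-\Upsilon'\|_F^2.\tag{20}$$

### B.2. Proof of Theorem 2

We use Assouad's argument. Take $\Gamma=\gamma I_k$ in every layer, and let $\Upsilon$ be uniform on $\{0,\epsilon\}^{n'\times k}$, with $\epsilon^2=1/(12Rnk\kappa^2)$. Since $n\ge k/\kappa^2$, we have $\epsilon^2\le1/(8k^2)$, so every such $\Upsilon$ is admissible.

Changing one entry of $\Upsilon$ changes $\Theta$ by at most $2\gamma\epsilon\sqrt{3s}$ in Frobenius norm. Bernoulli laws with logits $\theta,\theta'$ have Kullback–Leibler divergence at most $(\theta-\theta')^2/8$. The two joint laws therefore have divergence at most $6Rnk\kappa^2\epsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimate of an entry of $\Upsilon$ is thus wrong with probability at least $1/4$.

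Given $\widehat U$, let $\widehat\Upsilon$ minimize $d(\widehat U,U_{\widehat\Upsilon})$ over the cube. Then $d(\widehat U,U_\Upsilon)\ge d(U_{\widehat\Upsilon},U_\Upsilon)/2$. By (20), the average risk is at least

$$\frac{k\epsilon^2}{16}\cdot\frac{n'k}4\ge\frac k{1536\,\kappa^2R}.\qquad∎$$

### B.3. Matching Exponential Moments

Let $F_1(t)=\int_\gamma^{2\gamma}e^{t\lambda}\,d\lambda$. Constants in the next lemma depend only on $\gamma$.

**Lemma 5.** *There is $C_0\ge2$ with the following property. Let $N,s\ge1$ and $1\le j\le2s+1$ be integers, let $0<u\le1/(C_0s)$, and put $\delta=(C_0j)^{-j(2N+1)}$. There is $f:[\gamma,2\gamma]\to[-\frac12,\frac12]$ such that, for all integers $|a|\le N$ and $|b|\le s$,*

$$\left|\frac{\int_\gamma^{2\gamma}e^{\lambda(a+ub)}(1+f(\lambda))\,d\lambda}{F_1(a+(1+\delta)ub)}-1\right|\le(C_0su)^j.$$

*The left side is zero if $j=2s+1$.*

*Proof.* Put $r_0=\min\{1/4,1/(2\gamma)\}$, $\nu=j(2N+1)$ and $\tau=\gamma/(2\nu)$. Take $C_0\ge2/r_0$, so that $su\le r_0/2$. On the disjoint complex discs $\mathbb D_a=\{|t-a|\le r_0\}$, $|a|\le N$, define

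$$\Phi(t)=F_1(a+(1+\delta)(t-a))-F_1(t),\qquad F_0(t)=\int_\gamma^{3\gamma/2}e^{t\lambda}\,d\lambda.$$

On $\mathbb D_a$ we have $|\Phi|\le C\delta F_1(a)\le\delta e^{CN}$ and $|F_0(t)|\ge\cos(3/4)F_0(\operatorname{Re}t)\ge e^{-CN}$.

Let $\mathcal N$ consist of the $\nu$ distinct points $a+ub$ with $|a|\le N$ and $-s\le b<-s+j$. Put $\chi(x)=\prod_{t'\in\mathcal N}(x-e^{\tau t'})$, and use Hermite's interpolation formula:

$$P(x)=\sum_a\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D_a}\frac{\Phi(t)}{F_0(t)}\,\frac{\chi(e^{\tau t})-\chi(x)}{(e^{\tau t}-x)\,\chi(e^{\tau t})}\,\tau e^{\tau t}\,dt.$$

This is a polynomial $\sum_{l<\nu}P_lx^l$. The residue theorem gives $P(e^{\tau t'})=\Phi(t')/F_0(t')$ for $t'\in\mathcal N$. These are real values at $\nu$ distinct real points, so the coefficients are real.

We next bound the coefficients. On the rectangle $|\operatorname{Re}t|\le N+1$, $|\operatorname{Im}t|\le r_0$, we have $|e^{\tau t}|\le C$ and $\operatorname{Re}e^{\tau t}\ge c$. Integrating the derivative along a segment gives $|e^{\tau t}-e^{\tau t'}|\ge c\tau|t-t'|$ there. If $t\in\partial\mathbb D_a$ and $t'\in\mathcal N\cap\mathbb D_{a'}$, then $|t-t'|\ge(r_0/2)\max(1,|a-a'|)$. Hence

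$$|\chi(e^{\tau t})|\ge(c\tau)^\nu\{(N+a)!\,(N-a)!\}^j\ge(c\tau)^\nu(N!)^{2j}\ge(c'/j)^\nu.$$

The coefficients of $\{\chi(e^{\tau t})-\chi(x)\}/(e^{\tau t}-x)$, as a polynomial in $x$, have absolute sum at most $C^\nu$. It follows that $\sum_l|P_l|\le\delta(Cj)^\nu$, which is at most $1/2$ once $C_0\ge2C$.

Define

$$f=\sum_{l<\nu}P_l\,\mathbf 1_{[\gamma+l\tau,\ 3\gamma/2+l\tau]}.$$

It is supported in $[\gamma,2\gamma]$ and satisfies $|f|\le1/2$. Its transform is $F(t):=\int e^{t\lambda}f(\lambda)\,d\lambda=F_0(t)P(e^{\tau t})$, so $F=\Phi$ on $\mathcal N$.

On $\mathbb D_a$, the function $F-\Phi$ is bounded by $CF_1(a)$ and has $j$ zeros within $su$ of $a$. Dividing out these zeros and applying the maximum principle gives

$$|(F-\Phi)(a+ub)|\le CF_1(a)(4su/r_0)^j.$$

The quantity in the lemma equals $|(F-\Phi)(a+ub)|/F_1(a+(1+\delta)ub)$, whose denominator is at least $cF_1(a)$. This gives the bound for large enough $C_0$. If $j=2s+1$, every $a+ub$ lies in $\mathcal N$, so the quantity is zero. ∎

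### B.4. Proof of Theorem 3

In the family of B.1, let $\Upsilon$ have a single nonzero row $u\mathbf e_1^\top$, at node $i_0$. Let $\Gamma=\operatorname{diag}(\lambda,\gamma,\dots,\gamma)$ with $\lambda\in[\gamma,2\gamma]$. One layer then has probability mass function

$$\pi_0(A)\exp\{\lambda(a(A)+u\,b(A))\}/\mathcal Z(u,\lambda).\tag{21}$$

Here $\pi_0$ is free of $(u,\lambda)$, and

$$a(A)=\sum_{i<i'}A_{ii'}X_{i1}X_{i'1},\qquad b(A)=\sum_iA_{i_0i}X_{i1},$$

with both sums over anchors. These are integers with $|a|\le n^2$ and $|b|\le s$.

For $j\le2s+1$, apply Lemma 5 with $N=n^2$ and $u=(32R)^{-1/(2j)}/(C_0s)$. Put $u'=(1+\delta)u$. Compare two priors, under each of which $\lambda$ is drawn independently across layers:

* position $u$, and $\lambda$ with density proportional to $\mathcal Z(u,\lambda)(1+f(\lambda))$;
* position $u'$, and $\lambda$ with density proportional to $\mathcal Z(u',\lambda)$.

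By (21) and Lemma 5, the unnormalized marginal masses of one layer have ratio within $\varepsilon=(32R)^{-1/2}$ of $1$. After normalization, the ratio is within $4\varepsilon$ of $1$. The Kullback–Leibler divergence is at most the chi-squared divergence, so it is at most $16\varepsilon^2$ per layer and $1/2$ in total. The joint laws are thus within $1/2$ in total variation.

The two-point testing bound and (20) now give

$$\mathfrak M\ge\frac1{16}\cdot\frac k4\,\delta^2u^2\ge(2j)^{-Cjn^2}R^{-1/j}.$$

For $j_\star=2s+1\le n$, take $u=1/(C_0s)$ instead. The two marginal laws then coincide, so $\mathfrak M\ge(2j_\star)^{-Cj_\star n^2}$ for every $R$. This implies the first bound for $j>j_\star$ and, after enlarging $C$, the second bound. Given $(\mu,\kappa)$, there are finitely many possible values of $\gamma=4k\kappa$, so $C$ depends only on $(\mu,\kappa)$. ∎

### B.5. Proofs of Corollary 1 and Remark 2

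For part 1, take $c_1=c/2$, with $c$ from Theorem 1. The two remainders then total at most $(C+1)/R^2$. This is at most $k/(\kappa^2R)$ for large $R$, and Theorem 2 supplies the matching lower bound. Part 2 is Theorem 3 with $j=2$. For part 3, Theorem 3 gives $\liminf\log\mathfrak M/\log R\ge-1/j$ for every fixed $j$.

Now suppose self-loops are observed. Algorithm 2 can discard them, and the divergence bound in B.2 already counts the diagonal.

For $k\ge2$, replace the leading $2\times2$ block of $\Gamma$ in B.4 by $\left(\begin{smallmatrix}0&\lambda\\\lambda&0\end{smallmatrix}\right)$. The diagonal of $\Theta$ is then free of $(u,\lambda)$, and (21) holds with integer statistics obeying the same bounds. The proof is unchanged.

For $k=1$, the loops at anchors are absorbed into $a(A)$. The loop at $i_0$ multiplies each unnormalized mass by $1+\mathcal O(u^2)$. After decreasing $u$ by a constant factor, the argument for $j=2$ still applies, and this is all that part 2 requires. ∎
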